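# Vanilla SGD with Momentum Does Not Forget Outliers: Exact Convex Rates under Heavy-Tailed Noise without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the expected suboptimality of stochastic gradient descent (SGD) for convex problems with heavy-tailed noise assume a bounded domain or bounded iterates. Without a projection, the latter assumption excludes every unbounded noise. We determine the rate when neither is assumed. Let the gradient be $\nu$-Hölder, let the noise have a bounded $p$-th moment with $\nu+1\le p<2$, and put $\theta=(p-1-\nu)/(1-\nu)$. With a learning rate tuned to the horizon $T$, the last iterate of vanilla SGD with momentum has expected suboptimality $\mathcal O(T^{-(p-1)/(p+1-\theta)})$. No method with predetermined linear updates does better, although a projection gives $T^{-(p-1)/p}$. For Pareto-type noise of index $p>\nu+1$, we also find the exact order on individual problems: it is $\sum_{t\le T}\eta_t^p/(\sum_{t\le T}\eta_t)^\theta$ for every nonincreasing schedule $(\eta_t)$ and every objective growing like $\|x\|^{\nu+1}$. As a consequence, the best exponent of a horizon-free schedule is only $\theta(p-1)/p$. Momentum does not remove this second polynomial loss, but weight decay does.

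## 1 Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and is accessed through unbiased stochastic gradients whose noise has only a bounded $p$-th moment, $p\in(1,2)$. The standard remedies for such noise are nonlinear. They include gradient clipping (Zhang et al., 2020; Sadiev et al., 2023) and mirror maps tailored to $p$ (Nemirovski and Yudin, 1983; Vural et al., 2022; Liu and Zhou, 2024). The benchmark rate for convex problems is $T^{-(p-1)/p}$.

Several recent papers obtain this rate for SGD itself. Fatkhullin et al. (2025) and Liu (2025) prove it in expectation for projected SGD on a bounded domain. Liu (2026) removes the bounded domain, but controls the $(p/2)$-th moment of the suboptimality instead of its mean. Yamada et al. (2026) treat SGD with momentum on $\mathbb R^d$. They assume a $\nu$-Hölder gradient with $\nu+1\le p$, which makes the mean finite, and they recover the benchmark rate when $\nu+1=p$.

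The convex theorems of Yamada et al. also assume that all iterates stay within a fixed distance $D_1$ of a minimizer. This assumption is stronger than it looks. Without momentum it gives $\eta_t\|g_t\|\le 2D_1$ for every stochastic gradient $g_t$, and with momentum it likewise forces each $g_t$ to be bounded. It therefore fails for the Pareto noise in their experiments. This leads to our question: *under the condition $\nu+1\le p$, what is the expected error of the returned point when nothing keeps the iterates bounded?*

**Table 1.** Rates for convex objectives under heavy-tailed noise. Here $\Delta$ is the suboptimality and $\theta=(p-1-\nu)/(1-\nu)\in[0,1)$.

| Reference | Boundedness | Update | Criterion | Rate |
|---|---|---|---|---|
| Liu and Zhou (2024) | none | nonlinear mirror map | $\mathbb E\Delta$ | $\mathcal O(T^{-\frac{p-1}{p}})$ |
| Fatkhullin et al. (2025); Liu (2025) | domain | projected | $\mathbb E\Delta$ | $\mathcal O(T^{-\frac{p-1}{p}})$ |
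| Liu (2026) | none | vanilla | $(\mathbb E\Delta^{p/2})^{2/p}$ | $\mathcal O(T^{-\frac{p-1}{p}})$ |
| Yamada et al. (2026), $\nu+1=p$ | iterates | vanilla | $\min_t\mathbb E\Delta_t$ | $\mathcal O(T^{-\frac{p-1}{p}})$ |
| **Theorem 3.1** | none | vanilla, known $T$ | $\mathbb E\Delta$ | $\mathcal O(T^{-\frac{p-1}{p+1-\theta}})$ |
| **Theorem 3.2** | none | any linear method | $\min_t\mathbb E\Delta_t$ | $\Omega(T^{-\frac{p-1}{p+1-\theta}})$ |
| **Corollary 3.1** | none | vanilla, unknown $T$ | $\mathbb E\Delta$ | $\mathcal O(T^{-\frac{\theta(p-1)}{p}}\log T)$, optimal exponent |
| **Theorem 3.4** | none | weight decay, unknown $T$ | $\mathbb E\Delta$ | $\mathcal O(T^{-\frac{p-1}{p+1-\theta}})$ |

We make three contributions.

1. We bound the expected error of the last iterate of vanilla SGD with momentum with no boundedness assumption. For large $T$, the bound is matched in its dependence on the horizon, the Hölder constant, the noise level and the initial distance by a lower bound for all linear methods. The optimal exponent is $(p-1)/2$ for Lipschitz objectives and $(p-1)/(p+1)$ when $\nu+1=p$.
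2. For Pareto-type noise, we find the exact order of the expected error on each fixed problem of matching growth, for every nonincreasing schedule. This gives a necessary and sufficient learning-rate condition for convergence in expectation. It also gives the true rate on the convex test problem of Yamada et al.
3. We show that an unknown horizon costs vanilla SGD with momentum a further polynomial factor, even on objectives that are strongly convex on every bounded set. Shrinking the iterate toward the initial point removes this cost in the worst-case rate.

## 2 Preliminaries

**Notation.** The norm is Euclidean. The $t$-th oracle call, made at a point $x$, returns $g_t=\nabla f(x)+\zeta_t$, and $\mathbb E_{t-1}$ is the expectation given the first $t-1$ calls. We write $a\asymp b$ if $a/b$ lies between two positive constants. For learning rates $\eta_t>0$ and $q\in(1,2)$, set
$$S_T:=\sum_{t=1}^T\eta_t,\qquad P_T(q):=\sum_{t=1}^T\eta_t^q,\qquad \theta_q:=\frac{q-1-\nu}{1-\nu}=1-\frac{2-q}{1-\nu}.$$

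> **Algorithm 1 (vanilla SGD with momentum).** Take $x_1\in\mathbb R^d$, $\beta\in[0,1)$ and $m_0=0$. For $t=1,\dots,T$, draw $g_t$ at $x_t$ and set
> $$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\eta_tm_t.$$
> Return $x_{T+1}$.

All learning rates are deterministic. A schedule is *horizon-free* if it is a single infinite sequence that does not depend on $T$.

**Assumption 2.1.** The function $f$ is convex and differentiable, and it has a minimizer $x^\star$ with $\|x_1-x^\star\|\le D$, where $D>0$. For some $\nu\in[0,1)$ and $L>0$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y\in\mathbb R^d.$$

We write $f^\star=f(x^\star)$. For $\nu=0$ the right-hand side is read as $L$, which covers differentiable Lipschitz objectives.

**Assumption 2.2.** For some $p\in(1,2)$ and $\sigma>0$, we have $\mathbb E_{t-1}\zeta_t=0$ and $\mathbb E_{t-1}\|\zeta_t\|^p\le\sigma^p$ for all $t$.

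Our results on individual problems use the following assumption in place of Assumption 2.2.

**Assumption 2.3.**
(i) There are $\ell,r_0>0$ such that $f(x)-f^\star\ge\ell\|x-x^\star\|^{\nu+1}$ whenever $\|x-x^\star\|\ge r_0$.
(ii) The $\zeta_t$ are i.i.d. and symmetric. For some $\alpha\in(1,2)$ and $c_-,c_+,u_0>0$,
$$\mathbb P(\|\zeta_t\|>u)\le c_+u^{-\alpha}\quad(u>0),\qquad \mathbb P(\|\zeta_t\|>u)\ge c_-u^{-\alpha}\quad(u\ge u_0).$$

Part (i) says that $f$ grows as fast as Assumption 2.1 allows. It places no condition on $f$ near the minimizer.

### 2.1 Tools for analysis on an unbounded domain

The following lemmas are proved in Appendix A. Put $f_0:=f$, and for $W>0$ define the Moreau envelope
$$f_W(x):=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2W}\Big\}.$$

**Lemma 2.1.** Under Assumption 2.1, for all $W\ge0$ and $x,v\in\mathbb R^d$,
$$f_W(x+v)\le f_W(x)+\langle\nabla f_W(x),v\rangle+\min\Big\{\frac{\|v\|^2}{2W},\,L\|v\|^{\nu+1}\Big\}.$$
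When $W=0$, only the second entry of the minimum is used.

**Lemma 2.2.** Suppose that one of the following holds:

- Assumption 2.2 holds, $\nu+1\le p$, and $q:=p$;
- Assumption 2.3(ii) holds, $\nu+1<\alpha$, $q:=\alpha$, and $\sigma$ is a sufficiently large constant depending on $c_+,\alpha,\nu$.

Then $\mathbb E_{t-1}\zeta_t=0$, $\mathbb E_{t-1}\|\zeta_t\|^{\nu+1}\le\sigma^{\nu+1}$, and for all $\gamma,W>0$,
$$\mathbb E_{t-1}\min\Big\{\frac{\|\gamma\zeta_t\|^2}{2W},\,L\|\gamma\zeta_t\|^{\nu+1}\Big\}\le\frac{L^{1-\theta_q}(\gamma\sigma)^q}{(2W)^{\theta_q}}.$$

For a fixed horizon $T$, we define effective learning rates, their tail sums, and an auxiliary sequence:
$$\gamma_t:=(1-\beta)\sum_{r=t}^T\beta^{r-t}\eta_r,\qquad W_t:=\sum_{r=t}^T\gamma_r,\qquad z_t:=x_t-\frac{\beta\gamma_t}{1-\beta}m_{t-1}.\tag{1}$$
In particular, $\gamma_{T+1}=W_{T+1}=0$.

**Lemma 2.3.** For Algorithm 1, the following hold.
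(i) $z_1=x_1$, $z_{T+1}=x_{T+1}$, and $z_{t+1}=z_t-\gamma_tg_t$.
(ii) $x_{t+1}$ is a convex combination of $x_t$ and $z_{t+1}$.
(iii) $\gamma_t\ge(1-\beta)\eta_t$ for $t\le T$, and $W_1=\sum_{t\le T}(1-\beta^t)\eta_t\in[(1-\beta)S_T,S_T]$.
(iv) If $(\eta_t)$ is nonincreasing, then $\gamma_t\le\eta_t$ and $(\gamma_t)$ is nonincreasing.

**Lemma 2.4.** Under Assumption 2.3(ii), let $w_1,\dots,w_T\ge0$ and $C_+:=c_+(4-\alpha)/(2-\alpha)$. For all $u>0$,
$$\mathbb P\Big(\max_{k\le T}\Big\|\sum_{t\le k}w_t\zeta_t\Big\|>u\Big)\le C_+u^{-\alpha}\sum_tw_t^\alpha.$$
If in addition $u\ge u_0\max_tw_t$, then
$$\mathbb P\Big(\Big\|\sum_{t\le T}w_t\zeta_t\Big\|>u\Big)\ge\frac14\min\Big\{1,\ c_-u^{-\alpha}\sum_tw_t^\alpha\Big\}.$$

## 3 Main Results

### 3.1 What replaces the bound on the iterates

We begin with an informal explanation of the exponent $\theta$. At distance $R$ from $x^\star$, the gradient has norm at most $LR^\nu$. Over a whole run, such gradients move the iterate by at most $LR^\nu S_T$. An outlier that throws the iterate well beyond
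$$R_T:=(LS_T)^{1/(1-\nu)}$$
is therefore never undone. Assumption 2.2 allows this to happen with probability of order $\sigma^pP_T(p)/R_T^p$, at a cost of order $LR_T^{\nu+1}$. The product is
$$\frac{R_T^{2-p}\sigma^pP_T(p)}{S_T}=\frac{L^{1-\theta_p}\sigma^pP_T(p)}{S_T^{\theta_p}}.$$
The left-hand side is the noise term of the bounded-domain theory, with the diameter replaced by the growing radius $R_T$. The same radius appears in Yamada et al. (2026, Section 3.2), who note that a $\mu$-strongly convex function can have a $\nu$-Hölder gradient only on a set of diameter at most $(L/\mu)^{1/(1-\nu)}$. Taking $\mu=1/S_T$ gives $R_T$.

To prove that nothing worse happens, we track $f_{W_t}(z_t)$, the envelope whose parameter is the total learning rate still to be spent. The next lemma controls one step.

**Lemma 3.1.** Suppose that Assumption 2.1 and the hypothesis of Lemma 2.2 hold. Let $W\ge0$, $\gamma>0$ and $V:=W+\gamma$. Let $x,z$ be determined by the first $t-1$ calls, let $g_t$ be drawn at $x$, and put $z^+:=z-\gamma\nabla f(x)$. Then
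$$\begin{aligned}\mathbb E_{t-1}f_W(z-\gamma g_t)\le{}& f_V(z)-\frac\gamma6\|\nabla f_V(z)\|^2+\frac{L^{1-\theta_q}(\gamma\sigma)^q}{V^{\theta_q}}\\&+\frac\gamma V\Big(2L(\gamma\sigma)^{\nu+1}+L\|z^+-x\|^{\nu+1}-\frac\gamma4\|\nabla f(x)\|^2\Big).\end{aligned}$$

The theorems use the constants
$$M:=\frac{2L}{(1-\beta)^{\nu+2}},\qquad E_0:=2M\sigma^{\nu+1}+M\big(4M\eta_1^{\nu}\big)^{\frac{1+\nu}{1-\nu}},$$
and, with $\theta=\theta_p$, the rate
$$\varepsilon_T:=\left(\frac{L^{1-\theta}\sigma^pD^{2(p-\theta)}}{T^{p-1}}\right)^{\frac1{p+1-\theta}}\propto T^{-\kappa},\qquad \kappa:=\frac{p-1}{p+1-\theta}=\frac{(p-1)(1-\nu)}{2-p\nu}.$$
Note that $\kappa<1/2$, because $p+\theta<3$.

### 3.2 Known horizon

**Theorem 3.1 (Convergence of Vanilla SGD with Momentum without Bounded Iterates).** Suppose that Assumptions 2.1 and 2.2 hold with $\nu+1\le p$, and let $\theta=\theta_p$. For every $\beta\in[0,1)$, every nonincreasing schedule and every $T\ge1$,
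$$\mathbb E[f(x_{T+1})-f^\star]\le\frac{D^2}{2W_1}+\frac{L^{1-\theta}\sigma^p}{1-\theta}\,\frac{P_T(p)}{W_1^\theta}+E_0\sum_{t=1}^T\frac{\gamma_t^{\nu+2}}{W_t}\le E_1\frac{P_T(p)}{S_T^\theta},\tag{2}$$
where $E_1$ depends only on $L,\sigma,D,\nu,p,\beta,\eta_1$. In particular, the constant learning rate $\eta=D^2/(T\varepsilon_T)$ gives
$$\mathbb E[f(x_{T+1})-f^\star]\le\Big(\frac{3}{1-\theta}+o(1)\Big)\varepsilon_T\qquad(T\to\infty),$$
uniformly over all problems that satisfy the assumptions.

Appendix B.2 gives the proof. The rate $T^{-\kappa}$ is slower than $T^{-(p-1)/p}$, and the next theorem shows that this loss is unavoidable for a large class of methods.

A *linear method* draws $g_s$ at $x_s$ for $s\le T$, where
$$x_t=x_1-\sum_{s<t}a_{t,s}g_s\qquad(t\le T+1)$$
and the real coefficients $a_{t,s}$ are fixed in advance. The class includes arbitrary schedules, heavy-ball and Nesterov momentum, mini-batching (with $T$ counting samples), averaging, scheduled restarts and weight decay.

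**Theorem 3.2 (Lower Bound for All Linear Methods).** Let $\nu+1\le p$, and let $T$ satisfy $\varepsilon_T\le\frac23LD^{\nu+1}$. There is a problem on $\mathbb R^2$ with i.i.d. noise, satisfying Assumptions 2.1 and 2.2, on which every linear method has
$$\min_{1\le t\le T+1}\mathbb E[f(x_t)-f^\star]\ge\frac{\varepsilon_T}{12}.$$

Appendix B.3 gives the proof. The problem does not depend on the method. Hence the bound also covers random coefficients and a random output index, provided that they are independent of the noise.

At $\nu+1=p$ the optimal exponent is $(p-1)/(p+1)$, so the convex rates of Yamada et al. cannot be extended to unbounded iterates. In contrast, projected SGD on the ball of radius $D$ around $x_1$ attains $\mathcal O(T^{-(p-1)/p})$ on the same class (Liu, 2025, Corollary 1). The projection thus improves the exponent in expectation for every $p<2$.

### 3.3 Unknown horizon

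The problem in Theorem 3.2 depends on $T$. We now fix a problem and show that the last expression in (2) is the exact order of its error.

**Theorem 3.3 (Exact Order on Individual Problems).** Suppose that Assumptions 2.1 and 2.3 hold. Run Algorithm 1 with any $\beta\in[0,1)$ and any nonincreasing schedule. Let $\hat x_T$ be either $x_{T+1}$ or $\frac1T\sum_{t=2}^{T+1}x_t$.

If $\alpha\le\nu+1$, then $\mathbb Ef(\hat x_T)=\infty$ for all $T\ge1$. If $\nu+1<\alpha$, then for all $T\ge1$,
$$\mathbb E[f(\hat x_T)-f^\star]\asymp\frac{\sum_{t\le T}\eta_t^\alpha}{\big(\sum_{t\le T}\eta_t\big)^{\theta_\alpha}},$$
with constants depending only on $f$, $x_1$, the noise law, $\beta$ and $\eta_1$. In particular, the expected error tends to zero if and only if $P_T(\alpha)=o(S_T^{\theta_\alpha})$.

Appendix B.4 gives the proof. Neither momentum, nor averaging, nor the shape of $f$ near its minimizer affects the order. The numerator never decreases, because the contribution of early outliers is retained throughout the run. A horizon-dependent schedule can make the early steps small, but a horizon-free schedule cannot.

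**Corollary 3.1 (The Cost of an Unknown Horizon).**
(i) Under Assumptions 2.1 and 2.3 with $\nu+1<\alpha$, every $\beta$ and every positive horizon-free schedule, monotone or not, give
$$\mathbb E[f(x_{T+1})-f^\star]=\Omega\big(T^{-\theta_\alpha(\alpha-1)/\alpha}\big).$$
(ii) Under Assumptions 2.1 and 2.2 with $\nu+1\le p$, the schedule $\eta_t=t^{-1/p}$ gives
$$\mathbb E[f(x_{T+1})-f^\star]=\mathcal O\big(T^{-\theta_p(p-1)/p}\log T\big).$$
For every $r>\theta_p(p-1)/p$, there is a single problem satisfying these assumptions on which no $\beta$ and no horizon-free schedule give $\mathcal O(T^{-r})$.

When $\nu+1=p$, no horizon-free schedule guarantees any polynomial rate. In general, since $(1-\theta)(p-\theta)>0$ for $\theta=\theta_p$,
$$\frac{\theta(p-1)}{p}<\frac{p-1}{p+1-\theta}<\frac{p-1}{p}.$$
All three exponents tend to $1/2$ as $p\to2$. The first two decrease with $\nu$, because a larger $\nu$ permits faster growth at infinity.

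The first gap can be closed by a linear method that forgets. Consider
$$y_t=(1-\lambda_t)x_t+\lambda_tx_1,\qquad x_{t+1}=y_t-\eta_tg_t,\qquad\lambda_t=\frac2{t+1},\tag{3}$$
where $g_t$ is drawn at $y_t$. For $x_1=0$, this is SGD with a decreasing weight decay.

**Theorem 3.4 (Weight Decay Attains the Optimal Linear Rate without a Horizon).** Suppose that Assumptions 2.1 and 2.2 hold with $\nu+1\le p$. With the horizon-free schedule $\eta_t=D^2/(t\varepsilon_t)\propto t^{-(1-\kappa)}$, the iteration (3) satisfies
$$\mathbb E[f(x_{T+1})-f^\star]\le\Big(\frac8{1-\theta_p}+o(1)\Big)\varepsilon_T\qquad(T\to\infty).$$

Corollary 3.1 and Theorem 3.4 are proved in Appendices B.5 and B.6.

**Comparison with Fatkhullin et al. (2025) and Liu (2026).** Theorem 3.3 of Fatkhullin et al. shows that high-probability bounds for fixed-coefficient methods must depend polynomially on the inverse failure probability. Our lower bounds use the same observation, that gradients of limited size cannot cancel a large outlier. We add the growth of the objective, which turns this observation into a loss in the exponent of $T$, and we prove matching upper bounds. There is no conflict with Liu (2026). The events responsible for our rates are rare, and they weigh less in the $(p/2)$-th moment than in the mean. Theorem 3.2 shows that the fractional moment in that work cannot be replaced by the mean at the same rate, even for Lipschitz objectives.

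**Other related work.** Peng et al. (2026) find a polynomial cost of an unknown horizon for time-uniform, high-probability guarantees of clipped SGD. Ours concerns the mean at a fixed time, without clipping. In online learning, decreasing learning rates can fail on unbounded domains (Orabona and Pál, 2018), and Fang et al. (2022) repair this by mixing with the first iterate. Iteration (3) uses that device, which is also the anchoring of Halpern (1967).

**Proof techniques.** The sequence $z_t$ is a finite-horizon version of the usual auxiliary sequence for momentum (Liu et al., 2020; Yamada et al., 2026). The comparison point in Lemma 3.1 follows the moving-comparator idea of Zamani and Glineur (2025) and Liu and Zhou (2024). An envelope also serves as the potential in the last-iterate analyses of Condat and Richtárik (2026) and Ou et al. (2026). Our additional step is to use the smoothness and the Hölder smoothness of the envelope together, which produces the factor $W^{-\theta}$.

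## 4 Consequences for Synthetic Benchmarks

We report no new experiments. Instead, we apply Theorem 3.3 to the convex benchmark of Yamada et al. (2026):
$$f(x)=\frac1{\nu+1}\sum_{i=1}^d|x_i|^{\nu+1},\qquad\nu\in(0,1),$$
with independent two-sided Pareto noise of index $\alpha\in(1,2)$ in each coordinate. Assumption 2.1 holds with $L=2^{1-\nu}d^{(1-\nu)/2}$. Assumption 2.3(i) holds because $f(x)\ge\|x\|^{\nu+1}/(\nu+1)$, and Assumption 2.3(ii) follows from $\|\zeta\|_\infty\le\|\zeta\|\le\sqrt d\,\|\zeta\|_\infty$.

The expected error is therefore infinite for $\alpha\le\nu+1$. Table 2 gives its order otherwise.

**Table 2.** Exact order for $\eta_t\propto t^{-a}$, with $\nu+1<\alpha$, $\theta=\theta_\alpha$ and any $\beta$.

| Range of $a$ | $\mathbb E[f(x_{T+1})-f^\star]$ |
|---|---|
| $0\le a<1/\alpha$ | $T^{(1-\theta)-a(\alpha-\theta)}$ |
| $a=1/\alpha$ | $T^{-\theta(\alpha-1)/\alpha}\log T$ |
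| $1/\alpha<a<1$ | $T^{-\theta(1-a)}$ |
| $a=1$ | $(\log T)^{-\theta}$ |

**The benchmark schedule.** For their choice $\eta_t=t^{-1/(\nu+1)}$,
$$\mathbb E[f(x_{T+1})-f^\star]\asymp T^{-\frac{\nu(\alpha-1-\nu)}{1-\nu^2}}.$$
The exponent vanishes as $\alpha\downarrow\nu+1$. At $(\nu,\alpha)=(0.5,1.6)$ it is $1/15$, whereas the bounded-iterate analysis gives $1/3$. The event behind our lower bound has probability of order $S_T^{-\alpha/(1-\nu)}$, so an average over a few runs will usually miss it.

**Constant and $1/t$ learning rates.** A constant learning rate has no noise floor in expectation, since the error grows like $T^{1-\theta}$. This parallels the classical fact that a stable queue with infinite-variance service times has infinite mean waiting time (Kiefer and Wolfowitz, 1956). The $1/t$ schedule converges only logarithmically, although this $f$ is strongly convex on every bounded set.

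## 5 Conclusion

The condition $\nu+1\le p$ is enough for vanilla SGD with momentum, tuned to the horizon, to converge in expectation on convex problems without bounded iterates. Its exponent $(p-1)/(p+1-\theta)$ is optimal among linear methods and is strictly below the exponent available with a projection. Horizon-free schedules lose a further polynomial factor, which weight decay recovers. Our worst-case bounds match for large $T$. We have not optimized the lower-order terms, and our lower bounds do not cover learning rates or output rules that depend on the observed gradients.

## A Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 2.1

Let $W>0$, and let $J(x)$ be the minimizer in the definition of $f_W(x)$. We use the following standard facts (Bauschke and Combettes, 2017, Chapter 12): both $J$ and $I-J$ are nonexpansive, and $f_W$ is convex and differentiable with $\nabla f_W(x)=(x-J(x))/W$.

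The optimality condition for $J(x)$ gives $\nabla f_W(x)=\nabla f(J(x))$. Hence
$$\|\nabla f_W(x)-\nabla f_W(y)\|\le\min\{\|x-y\|/W,\ L\|x-y\|^\nu\}.$$
For $W=0$, the second bound is Assumption 2.1. Integrating each bound along the segment from $x$ to $x+v$ proves the lemma. ∎

### A.2 Proof of Lemma 2.2

Let $\phi(s):=\min\{s^2,s^{\nu+1}\}$. We first show that
$$\mathbb E_{t-1}\phi(\|\zeta_t\|/u)\le(\sigma/u)^q\qquad(u>0).\tag{4}$$
In the first case, (4) follows from $\phi(s)\le s^p$, and the bound on the $(\nu+1)$-th moment is Jensen's inequality. In the second case,
$$\mathbb E\phi(\|\zeta_t\|/u)=\int_0^\infty\phi'(s)\,\mathbb P(\|\zeta_t\|>us)\,ds\le\frac{c_+}{u^\alpha}\Big(\frac2{2-\alpha}+\frac{\nu+1}{\alpha-\nu-1}\Big).$$
The $(\nu+1)$-th moment is bounded in terms of $c_+,\alpha,\nu$ because $\nu+1<\alpha$, and the mean is zero by symmetry. Both bounds therefore hold for large $\sigma$.

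Now put $\rho:=(2LW)^{1/(1-\nu)}$, so that $\rho^2/(2W)=L\rho^{\nu+1}$. The minimum in the lemma equals $L\rho^{\nu+1}\phi(\gamma\|\zeta_t\|/\rho)$. By (4), its conditional mean is at most
$$L\rho^{\nu+1-q}(\gamma\sigma)^q=L(2LW)^{-\theta_q}(\gamma\sigma)^q.\qquad∎$$

### A.3 Proof of Lemma 2.3

By (1), $\gamma_t=(1-\beta)\eta_t+\beta\gamma_{t+1}\ge(1-\beta)\eta_t$. Therefore
$$z_{t+1}=x_t-\Big(\eta_t+\frac{\beta\gamma_{t+1}}{1-\beta}\Big)m_t=x_t-\frac{\gamma_t}{1-\beta}m_t=z_t-\gamma_tg_t.\tag{5}$$
Together with $m_0=0$ and $\gamma_{T+1}=0$, this proves (i). It also gives
$$x_{t+1}=x_t+\frac{(1-\beta)\eta_t}{\gamma_t}(z_{t+1}-x_t),$$
which proves (ii). Exchanging the order of summation in $W_1$ completes (iii). For a nonincreasing schedule, (1) gives $\gamma_t\le\eta_t$, and then $\gamma_t-\gamma_{t+1}=(1-\beta)(\eta_t-\gamma_{t+1})\ge0$. ∎

### A.4 Proof of Lemma 2.4

Put $X_t:=w_t\zeta_t$. The probability that some $\|X_t\|$ exceeds $u$ is at most $c_+u^{-\alpha}\sum_tw_t^\alpha$. The truncated vectors $X_t\mathbf 1\{\|X_t\|\le u\}$ are independent and, by symmetry, centered. Their second moments are at most
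$$\int_0^u2s\,c_+w_t^\alpha s^{-\alpha}\,ds=\frac{2c_+}{2-\alpha}w_t^\alpha u^{2-\alpha}.$$
Kolmogorov's maximal inequality for their partial sums gives the first claim.

Lévy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3) states that
$$\mathbb P\big(\max_t\|X_t\|>u\big)\le2\,\mathbb P\Big(\Big\|\sum_tX_t\Big\|>u\Big).$$
By independence, the left-hand side is at least $1-e^{-s}$, where $s:=\sum_t\mathbb P(\|X_t\|>u)\ge c_-u^{-\alpha}\sum_tw_t^\alpha$. The second claim follows from $1-e^{-s}\ge\frac12\min\{1,s\}$. ∎

## B Proofs of Lemmas and Theorems in Section 3

We use two elementary facts. First, for $K,\gamma>0$ and $a\ge0$,
$$K(\gamma a)^{\nu+1}-\frac\gamma4a^2\le K(4K\gamma)^{\frac{1+\nu}{1-\nu}},\tag{6}$$
because the left-hand side is positive only if $\gamma a<(4K\gamma)^{1/(1-\nu)}$. Second, with $\theta=\theta_p$, the definition of $\varepsilon_T$ gives
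$$L^{1-\theta}\sigma^pS^{p-\theta}T^{1-p}=\varepsilon_T\qquad\text{for }S=D^2/\varepsilon_T.\tag{7}$$

All expectations in the upper-bound proofs are finite. Indeed, $\|\nabla f(x)\|\le L\|x-x^\star\|^\nu$, so by induction all iterates have finite $(\nu+1)$-th moments. Moreover, $0\le f_W(x)-f^\star\le L\|x-x^\star\|^{\nu+1}$ and $2\nu\le\nu+1$.

### B.1 Proof of Lemma 3.1

*The noise.* We have $z-\gamma g_t=z^+-\gamma\zeta_t$. Apply Lemma 2.1 at $z^+$ with $v=-\gamma\zeta_t$. The linear term has conditional mean zero.

If $W\ge\gamma$, then $2W\ge V$, and we bound the remainder by Lemma 2.2. If $W<\gamma$, then $2\gamma/V>1$, and we bound its mean by $L(\gamma\sigma)^{\nu+1}$. In both cases,
$$\mathbb E_{t-1}f_W(z-\gamma g_t)\le f_W(z^+)+\frac{L^{1-\theta_q}(\gamma\sigma)^q}{V^{\theta_q}}+\frac{2\gamma}{V}L(\gamma\sigma)^{\nu+1}.\tag{8}$$

*The mean step.* Let $y$ attain the minimum in $f_V(z)$, and put $y':=(Wy+\gamma z^+)/V$. Then $z^+-y'=\frac WV(z^+-y)$. Using $y'$ in the definition of $f_W(z^+)$ and then convexity of $f$,
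$$f_W(z^+)\le f(y)+\frac\gamma V\big(f(z^+)-f(y)\big)+\frac W{2V^2}\|z^+-y\|^2.$$
For $W=0$ this holds with equality. Convexity at $x$ and Lemma 2.1 for $f_0$ give
$$\begin{aligned}f(z^+)-f(y)&\le\langle\nabla f(x),z^+-y\rangle+L\|z^+-x\|^{\nu+1}\\&=\frac{\|z-y\|^2-\|z^+-y\|^2-\|z-z^+\|^2}{2\gamma}+L\|z^+-x\|^{\nu+1}.\end{aligned}$$
Combining the last two displays,
$$f_W(z^+)\le f_V(z)-\frac{\gamma}{2V^2}\|z^+-y\|^2-\frac{\|z-z^+\|^2}{2V}+\frac\gamma VL\|z^+-x\|^{\nu+1}.\tag{9}$$

Split $\|z-z^+\|^2/(2V)$ into two equal parts. One part equals $\frac\gamma V\cdot\frac\gamma4\|\nabla f(x)\|^2$. For the other, $\gamma\le V$ and $a^2/2+b^2/4\ge(a+b)^2/6$ give
$$\frac{\gamma}{2V^2}\|z^+-y\|^2+\frac{\|z-z^+\|^2}{4V}\ge\frac{\gamma}{6V^2}\|z-y\|^2=\frac\gamma6\|\nabla f_V(z)\|^2.$$
Substituting into (9) and then into (8) proves the lemma. ∎

### B.2 Proof of Theorem 3.1

We prove (2) under either hypothesis of Lemma 2.2, with $q$ in place of $p$ and $\theta=\theta_q$.

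*Step 1: telescoping.* Apply Lemma 3.1 with $(x,z,\gamma,W)=(x_t,z_t,\gamma_t,W_{t+1})$, and drop the term containing $\nabla f_V$. By (5),
$$z^+-x_t=-\frac{\gamma_t}{1-\beta}\mathbb E_{t-1}m_t.$$
Also, $f_{W_1}(z_1)-f^\star\le D^2/(2W_1)$ and $f_{W_{T+1}}(z_{T+1})=f(x_{T+1})$. Summing over $t$ and using Jensen's inequality,
$$\mathbb E[f(x_{T+1})-f^\star]\le\frac{D^2}{2W_1}+L^{1-\theta}\sigma^q\sum_t\frac{\gamma_t^q}{W_t^\theta}+\sum_t\frac{\gamma_t}{W_t}\Big(2L(\gamma_t\sigma)^{\nu+1}-\frac{\gamma_t}4\mathbb E\|\nabla f(x_t)\|^2\Big)+Q,\tag{10}$$
where
$$Q:=\frac{L}{(1-\beta)^{\nu+1}}\sum_t\frac{\gamma_t^{\nu+2}}{W_t}\mathbb E\|m_t\|^{\nu+1}.$$

*Step 2: the momentum term.* We have $m_t=(1-\beta)\sum_{s\le t}\beta^{t-s}g_s$, and these weights sum to at most one. Hence
$$\mathbb E\|m_t\|^{\nu+1}\le2(1-\beta)\sum_{s\le t}\beta^{t-s}\big(\mathbb E\|\nabla f(x_s)\|^{\nu+1}+\sigma^{\nu+1}\big).$$
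For $s\le t$, Lemma 2.3(iv) gives $W_s\le(t-s)\gamma_s+W_t$. Since $\gamma_t\le\min\{\gamma_s,W_t\}$, it follows that $\gamma_tW_s\le(t-s+1)\gamma_sW_t$. Thus
$$\frac{\gamma_t^{\nu+2}}{W_t}\le(t-s+1)\frac{\gamma_s^{\nu+2}}{W_s}.$$
Exchanging the sums and using $(1-\beta)\sum_{k\ge0}(k+1)\beta^k=1/(1-\beta)$,
$$Q\le M\sum_s\frac{\gamma_s}{W_s}\Big(\mathbb E\big(\gamma_s\|\nabla f(x_s)\|\big)^{\nu+1}+(\gamma_s\sigma)^{\nu+1}\Big).$$
Now apply (6) with $K=M$, and use $2L\le M$ and $\gamma_t\le\eta_1$. The last two terms of (10) add up to at most
$$\sum_t\frac{\gamma_t}{W_t}\Big(2M(\gamma_t\sigma)^{\nu+1}+M(4M\gamma_t)^{\frac{1+\nu}{1-\nu}}\Big)\le E_0\sum_t\frac{\gamma_t^{\nu+2}}{W_t}.$$

*Step 3: the main noise term.* The sequence $\gamma_t^{q-1}$ is nonincreasing and $W_t^{-\theta}$ is nondecreasing. Chebyshev's sum inequality with weights $\gamma_t/W_1$ gives
$$\sum_t\frac{\gamma_t^q}{W_t^\theta}\le\frac{\sum_t\gamma_t^q}{W_1}\sum_t\frac{\gamma_t}{W_t^\theta}\le\frac{P_T(q)}{W_1}\int_0^{W_1}w^{-\theta}dw=\frac{P_T(q)}{(1-\theta)W_1^\theta}.\tag{11}$$
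This proves the first inequality in (2).

For the second, $\gamma_t\le W_t$ and $\nu+1+\theta=q+\theta\nu$ give
$$\frac{\gamma_t^{\nu+2}}{W_t}\le\frac{\gamma_t^{\nu+1+\theta}}{W_t^\theta}\le\eta_1^{\theta\nu}\frac{\gamma_t^q}{W_t^\theta},$$
so (11) also bounds the third term. Since $W_1\ge(1-\beta)\eta_1$ and $P_T(q)\ge\eta_1^q$, the first term is at most a constant times $P_T(q)/W_1^\theta$. Finally, $W_1\ge(1-\beta)S_T$.

*Step 4: the constant learning rate.* Let $q=p$, $\eta=D^2/(T\varepsilon_T)$ and $T\ge2\beta/(1-\beta)$. Lemma 2.3(iii) gives $W_1\ge\eta T/2$. By (7), the first two terms of (2) add up to at most
$$\varepsilon_T+\frac{2\varepsilon_T}{1-\theta}\le\frac{3\varepsilon_T}{1-\theta}.$$
For $t<T$ we have $\gamma_t/W_t\le\log(W_t/W_{t+1})$. The third term is therefore at most
$$E_0\eta^{\nu+1}\Big(1+\log\frac T{1-\beta}\Big).$$
This is $o(\varepsilon_T)$, because $\eta\propto T^{-(1-\kappa)}$, $\kappa<1/2$, and $E_0$ stays bounded. ∎

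### B.3 Proof of Theorem 3.2

*The objective.* Put $S:=D^2/\varepsilon_T$ and $R:=\frac13(LS)^{1/(1-\nu)}$. The condition on $T$ gives $LS\ge\frac32D^{1-\nu}$, so $R\ge D/2$. For $r>0$, define the Huber function
$$h_r(u):=\frac1S\begin{cases}u^2/2,&|u|\le r,\\ r|u|-r^2/2,&|u|>r.\end{cases}$$
It satisfies $|h_r'|\le r/S$ and $h_r(u)\ge\frac rS(|u|-r/2)$ for all $u$. Let
$$f(u,v):=h_{D/2}(u-D)+h_R(v),\qquad x_1=(0,0).$$
This function is convex, with $x^\star=(D,0)$ and $f^\star=0$. Its gradient is $(1/S)$-Lipschitz and has norm at most $\sqrt2R/S$. Hence
$$\|\nabla f(x)-\nabla f(y)\|\le\frac{\min\{\|x-y\|,3R\}}S\le\frac{(3R)^{1-\nu}}{S}\|x-y\|^\nu=L\|x-y\|^\nu.$$

*The noise.* Put $\tau:=3RT/S$ and $\delta:=(\sigma/\tau)^p$. Since $(3R)^{2-p}=(LS)^{1-\theta_p}$, equation (7) gives
$$\frac{\delta TR^2}S=\frac19\sigma^pT^{1-p}S^{p-1}(3R)^{2-p}=\frac{\varepsilon_T}9.\tag{12}$$
In particular, $\delta T=D^2/(9R^2)<1/2$. Let $\zeta_s=(0,\xi_s)$, where the $\xi_s$ are independent, equal $\pm\tau$ with probability $\delta/2$ each, and are zero otherwise. Then Assumption 2.2 holds.

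Fix a linear method and $t\le T+1$. Write $x_t=(u_t,v_t)$, set $a_{t,s}:=0$ for $s\ge t$, and put $A:=\sum_{s=1}^T|a_{t,s}|$.

*Case (i): $A\le S$.* The first coordinate has no noise, so $|u_t|\le AD/(2S)\le D/2$. Hence
$$f(x_t)\ge h_{D/2}(D/2)=\frac{D^2}{8S}=\frac{\varepsilon_T}8.$$

*Case (ii): $A>S$.* For $s\le T$, consider the event that $\xi_s$ is the only nonzero variable among $\xi_1,\dots,\xi_T$. These events are disjoint and have the same probability $\delta(1-\delta)^{T-1}\ge\delta/2$. On the $s$-th event,
$$|v_t|\ge|a_{t,s}|\tau-AR/S.$$
Since $f(x_t)\ge h_R(v_t)\ge0$,
$$\begin{aligned}\mathbb Ef(x_t)&\ge\delta(1-\delta)^{T-1}\frac RS\sum_{s=1}^T\Big(|a_{t,s}|\tau-\frac{AR}S-\frac R2\Big)\\&=\delta(1-\delta)^{T-1}\frac{TR^2}S\Big(\frac{2A}S-\frac12\Big)\ge\frac34\cdot\frac{\delta TR^2}S.\end{aligned}$$
By (12), the last expression equals $\varepsilon_T/12$. ∎

### B.4 Proof of Theorem 3.3

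**Lemma B.1.** Suppose that Assumptions 2.1 and 2.3(ii) hold. Run Algorithm 1 with any positive schedule, and put $\Pi:=\sum_{t\le T}\gamma_t^\alpha$. Let $\hat x=x_1-\sum_{t\le T}w_tg_t$, where the deterministic weights satisfy $0\le w_t\le\gamma_t$ and $\sum_tw_t^\alpha\ge c_0\Pi$ for some $c_0>0$. Then
$$\mathbb P(\|\hat x-x^\star\|\ge R)\ge c\,\Pi R^{-\alpha}\qquad\text{for all }R\ge BW_1^{1/(1-\nu)},$$
where $B,c>0$ depend only on $L,D,\nu,c_0,(1-\beta)\eta_1$ and the noise law.

*Proof.* Put $c:=3^{-\alpha}c_-c_0/8$, and choose $\Lambda\ge1$ with $C_+\Lambda^{-\alpha}\le c$. Since $W_1\ge(1-\beta)\eta_1$ and $1/(1-\nu)\ge1$, we can choose $B$ so that every $R\ge BW_1^{1/(1-\nu)}$ satisfies
$$R\ge D,\qquad3R\ge u_0W_1,\qquad c_-c_0W_1^\alpha\le(3R)^\alpha,\qquad LW_1\big((\Lambda+2)R\big)^\nu\le R.\tag{13}$$

Define the event
$$\mathcal A:=\Big\{\Big\|\sum_{t\le T}w_t\zeta_t\Big\|>3R\Big\}\cap\Big\{\max_{k\le T}\Big\|\sum_{t\le k}\gamma_t\zeta_t\Big\|\le\Lambda R\Big\}.$$
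We have $w_t\le W_1$ and $\Pi\le W_1^\alpha$. By Lemma 2.4 and (13), the first event has probability at least $2c\Pi R^{-\alpha}$, and the second fails with probability at most $c\Pi R^{-\alpha}$. Thus $\mathbb P(\mathcal A)\ge c\Pi R^{-\alpha}$.

We claim that on $\mathcal A$, every $x_t$ lies in the ball of radius $(\Lambda+2)R$ around $x^\star$. This is true for $x_1$. If it is true for $x_1,\dots,x_k$, then (13) gives
$$\sum_{t\le k}\gamma_t\|\nabla f(x_t)\|\le R.$$
By Lemma 2.3(i), $\|z_{k+1}-x^\star\|\le D+\Lambda R+R\le(\Lambda+2)R$. By Lemma 2.3(ii), $x_{k+1}$ also lies in the ball, which proves the claim.

Consequently, on $\mathcal A$,
$$\|\hat x-x^\star\|\ge\Big\|\sum_tw_t\zeta_t\Big\|-D-\sum_t\gamma_t\|\nabla f(x_t)\|\ge R.\qquad∎$$

*Both outputs satisfy the hypothesis of Lemma B.1.* For $x_{T+1}$, take $w_t=\gamma_t$ and $c_0=1$.

For the average, let $\gamma_t^{(r)}$ be the weight (1) for horizon $r$. Then $w_t=\frac1T\sum_{r=t}^T\gamma_t^{(r)}$ and $(1-\beta)\eta_t\le\gamma_t^{(r)}\le\gamma_t$. Hence $w_t\le\gamma_t$, and $w_t\ge(1-\beta)\eta_t/2$ for $t\le\lceil T/2\rceil$. For a nonincreasing schedule, these indices carry at least half of $P_T(\alpha)$, and $P_T(\alpha)\ge\Pi$. We may therefore take $c_0=\frac12((1-\beta)/2)^\alpha$.

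*Lower bounds.* Enlarge $B$ so that every admissible $R$ is at least $r_0$. Assumption 2.3(i) then gives
$$\mathbb P\big(f(\hat x_T)-f^\star\ge\ell R^{\nu+1}\big)\ge c\,\Pi R^{-\alpha}\qquad\big(R\ge BW_1^{1/(1-\nu)}\big).$$
If $\alpha\le\nu+1$, this tail is not integrable, so the mean is infinite. Otherwise, the smallest admissible $R$ gives
$$\mathbb E[f(\hat x_T)-f^\star]\ge c\,\ell B^{\nu+1-\alpha}\frac{\Pi}{W_1^{\theta_\alpha}}.\tag{14}$$
The stated lower bound follows from $\Pi\ge(1-\beta)^\alpha P_T(\alpha)$ and $W_1\le S_T$.

*Upper bounds.* For $x_{T+1}$, use (2), which Appendix B.2 proves for $q=\alpha$ as well. For the average, write $\theta=\theta_\alpha$. Convexity and $S_t\ge(t/T)S_T$ give
$$\mathbb E[f(\hat x_T)-f^\star]\le\frac{E_1}T\sum_{t=1}^T\frac{P_t(\alpha)}{S_t^\theta}\le E_1\frac{P_T(\alpha)}{S_T^\theta}\cdot\frac1T\sum_{t=1}^T\Big(\frac Tt\Big)^\theta\le\frac{E_1}{1-\theta}\,\frac{P_T(\alpha)}{S_T^\theta}.\qquad∎$$

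### B.5 Proof of Corollary 3.1

(i) For $x_{T+1}$, the proof of (14) did not use monotonicity. We have $\Pi\ge((1-\beta)\eta_1)^\alpha$, and Hölder's inequality gives $W_1\le\Pi^{1/\alpha}T^{(\alpha-1)/\alpha}$. With $\theta=\theta_\alpha$,
$$\frac\Pi{W_1^\theta}\ge\Pi^{1-\theta/\alpha}\,T^{-\theta(\alpha-1)/\alpha}\ge\big((1-\beta)\eta_1\big)^{\alpha-\theta}\,T^{-\theta(\alpha-1)/\alpha}.$$

(ii) For $\eta_t=t^{-1/p}$, we have $P_T(p)\le1+\log T$ and $S_T\ge T^{(p-1)/p}$. The upper bound follows from (2).

Given $r>\theta_p(p-1)/p$, continuity provides $\alpha\in(p,2)$ with $\theta_\alpha(\alpha-1)/\alpha<r$. On $\mathbb R$, take two-sided Pareto noise of index $\alpha$, scaled so that its $p$-th moment is $\sigma^p$. Take $f$ to be a small multiple of $|x|^{\nu+1}$ if $\nu>0$, or of a Huber function if $\nu=0$, and let $x_1=D$. Assumptions 2.1–2.3 hold and $\nu+1<\alpha$, so part (i) excludes the rate $\mathcal O(T^{-r})$. ∎

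### B.6 Proof of Theorem 3.4

Fix $T$ and write $\theta=\theta_p$. We use $W_t=\sum_{r=t}^T\eta_r$ and the constant $E_0$ for $\beta=0$. Put $F_t:=f_{W_t}-f^\star$ and $v_t:=\nabla F_t(y_t)$.

Lemma 3.1 with $x=z=y_t$, followed by (6) with $K=L$, gives
$$\mathbb E_{t-1}F_{t+1}(x_{t+1})\le F_t(y_t)-\frac{\eta_t}6\|v_t\|^2+e_t,\qquad e_t:=\frac{L^{1-\theta}\sigma^p\eta_t^p}{W_t^\theta}+\frac{E_0\eta_1^\nu\eta_t^2}{W_t}.$$
The function $F_t$ is convex and vanishes at $x^\star$. Hence
$$F_t(y_t)\le F_t\big((1-\lambda_t)x_t+\lambda_tx^\star\big)+\lambda_t\langle v_t,x_1-x^\star\rangle\le(1-\lambda_t)F_t(x_t)+\lambda_tD\|v_t\|.$$
Since $\lambda_tD\|v_t\|-\frac{\eta_t}6\|v_t\|^2\le3\lambda_t^2D^2/(2\eta_t)$, the numbers $\Phi_t:=\mathbb EF_t(x_t)$ satisfy
$$\Phi_{t+1}\le\frac{t-1}{t+1}\Phi_t+\frac{6D^2}{(t+1)^2\eta_t}+e_t.$$
Multiply by $t(t+1)$ and sum over $t$. Using $\eta_t\ge\eta_T$ and $t(t+1)\le2t^2$, we obtain
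$$\mathbb E[f(x_{T+1})-f^\star]=\Phi_{T+1}\le\frac{6D^2}{T\eta_T}+\frac2{T^2}\sum_{t=1}^Tt^2e_t.$$

Both $t^2\eta_t^p$ and $t^2\eta_t^2$ are nondecreasing in $t$, and $W_t\ge(T-t+1)\eta_T$. Therefore
$$\Phi_{T+1}\le\frac{6D^2}{T\eta_T}+\frac{2}{1-\theta}L^{1-\theta}\sigma^p\eta_T^{p-\theta}T^{1-\theta}+2E_0\eta_1^\nu\eta_T(1+\log T).$$
Since $T\eta_T=D^2/\varepsilon_T$, equation (7) shows that the first two terms add up to
$$6\varepsilon_T+\frac{2\varepsilon_T}{1-\theta}\le\frac{8\varepsilon_T}{1-\theta}.$$
The last term is $\mathcal O(T^{-(1-\kappa)}\log T)$, which is $o(\varepsilon_T)$ because $\kappa<1/2$. ∎
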